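# EXACT FINITE-STEP RECOVERY FROM CONSTRAINT RELEASE UNDER ARBITRARY COUPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continual learners protect old knowledge by restricting their updates. Relaxing the restriction lowers the best attainable new-task loss, yet it can raise the loss reached within a training budget. The recovery theorem of Anonymous (2027) excludes this reversal by assuming a quadratic loss whose curvature does not couple free and released directions. We remove both assumptions. For projected gradient descent on nested convex sets with any smooth, strongly convex loss, we determine the exact worst-case recovery at every horizon, given the protected run's progress and the gap between the constrained optima. It follows that, on every smooth convex loss, the released run keeps at least three quarters of the protected run's progress. This constant is optimal, even for subspaces of the plane. For quadratic losses on subspaces, we prove attained two-sided bounds under arbitrary coupling, and the optimal constant rises to 0.7701….

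## 1 INTRODUCTION

Subspace protection keeps new-task updates away from directions that matter for earlier tasks (Farajtabar et al., 2020). Anonymous (2027) measures its cost by training one checkpoint twice, once with full protection and once with some directions released. Let $\mathcal G_K$ be the protected loss minus the released loss after $K$ steps of size $\eta$, and let $\Gamma$ be the same difference at the two constrained optima. The main theorem of that paper computes $\mathcal G_K$ and deduces

$$[1-(1-\eta\mu_D)^{2K}]\,\Gamma\le \mathcal G_K\le[1-(1-\eta L_D)^{2K}]\,\Gamma, \tag{1}$$

where $\mu_D$ and $L_D$ are the extreme curvatures along the released directions.

The theorem requires a quadratic loss with no curvature between free and released directions. The two runs then agree on the free coordinates, and only one trajectory needs to be analyzed. With coupling, the runs separate in those coordinates too, and $\mathcal G_K$ can be negative. How much recovery can still be guaranteed?

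We give three answers.

- **We determine the exact worst-case recovery.** Theorem 1 allows any coupling, any smooth strongly convex loss, and any nested closed convex sets. Its lower bound is optimal at every horizon.
- **Release costs at most a quarter of the progress.** Corollary 2 is independent of dimension, conditioning, and horizon. It also gives the sharp threshold on $\Gamma$ above which release must help.
- **Coupled quadratics have attained two-sided bounds.** Theorem 3 extends both sides of (1) to arbitrary coupling in the original model.

## 2 RELATED WORK

**Constraint release.** The closest results are in the appendix of Anonymous (2027). Theorem 7 there covers coupled quadratics, but its lower bound guarantees no fixed share of the protected progress as the smallest curvature vanishes. Theorem 9 there has an error term that grows with the coupling. Theorem 15 there treats nonquadratic losses by Taylor approximation under a Lipschitz Hessian. Our bounds need neither small coupling nor a second derivative. Al-Ghattas (2026) studies a different reversal under nested constraints, concerning statistical risk.

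**Rates for one trajectory.** For strongly convex losses, Taylor et al. (2018) prove the exact contraction of the proximal gradient objective gap. The third case of (4) and the upper bound in (5) follow from their result. For convex losses, Teboulle & Vaisbourd (2023) prove the tight rate $\|x_0-x^*\|^2/(4K\eta)$. Kim (2024) settles the corresponding strongly convex rate without constraints. Lemma 5 is a tool of this kind, and we claim no novelty for it. Combining its convex limit with the standard bound on displacement shows that release keeps one half of the progress. The exact answer needs a finer comparison of the two runs.

**Progress comparisons.** Paik et al. (2025) compare gradient iterates with regularized solutions. Wei et al. (2026) show that projected gradient descent attains a sharp fraction 0.839… of the best decrease within its own distance from the start. That benchmark need not cover the protected run, which can travel farther than the released run. We know of no earlier sharp comparison of coupled runs on nested sets.

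**Proof techniques.** Viewing a proximal gradient step as alternating minimization is classical (see Combettes & Wajs, 2005). So is summarizing a run by a quadratic minorant (Nesterov, 2004). Theorem 3 uses the chord method of Mond and Pečarić for converse Jensen inequalities (see Hansen et al., 2007). The reciprocal of 0.7701… appears in the comparison of gradient flow with ridge regression by Ali et al. (2019).

## 3 PRELIMINARY STUDY

Must release keep a fixed share of the protected progress? Start at the origin of the plane with $\eta=1$, and confine the protected run to the $x$-axis.

For the nonconvex loss $xy-x-y$, the protected run lowers the loss by $K$ in $K$ steps. The released run stops at $(1,1)$, having lowered it by one. Smoothness alone therefore guarantees no share.

For the convex loss $\frac14(x+y)^2-3x-y$, one protected step gains $27/4$ and one released step gains $6$. Release keeps only $8/9$ of the progress. Section 4 determines how small this share can be.

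## 4 METHOD

### 4.1 OVERVIEW

We split each update into a gradient half-step and a projection half-step. The two runs share their first half-step. The released run supplies a quadratic minorant, and the protected run limits how far the center of that minorant lies from the shared point.

### 4.2 PAIRED RUNS ON NESTED SETS

Let $0\in\mathcal V\subseteq\mathcal Z\subseteq\mathbb R^d$ be closed convex sets of allowed displacements. Let $f$ have an $L$-Lipschitz gradient, with $f-\frac\mu2\|\cdot\|^2$ convex for some $\mu\ge0$. If $\mathcal Z$ is a subspace, these conditions are needed only on $\mathcal Z$. Fix $K\ge1$ and $0<\eta\le1/L$. We assume $\eta\mu<1$, since otherwise both runs reach their optima in one step.

With $\Pi_Q$ denoting Euclidean projection, the runs are

$$\delta^Q_0=0,\qquad \delta^Q_{k+1}=\Pi_Q\big(\delta^Q_k-\eta\nabla f(\delta^Q_k)\big),\qquad Q\in\{\mathcal V,\mathcal Z\}. \tag{2}$$

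For subspaces, these are the updates underlying (1). The protected progress, released progress, and recovery are

$$P_K=f(0)-f(\delta_K^{\mathcal V}),\qquad R_K=f(0)-f(\delta_K^{\mathcal Z}),\qquad \mathcal G_K=R_K-P_K. \tag{3}$$

When $\mu>0$, write $f_Q^*=\min_Qf$ and $\Gamma=f^*_{\mathcal V}-f^*_{\mathcal Z}$.

### 4.3 EXACT RECOVERY FOR CONVEX LOSSES

Put $\rho=(1-\eta\mu)^K$. For $0<\rho<1$ and $P,\Gamma\ge0$, define

$$\nu=\frac{1-\rho}{1+\rho},\qquad \Gamma_2=\frac{\rho^2}{1-\rho^2}P,\qquad \Gamma_1=\frac{\rho^2}{(1+\rho)^2}\Gamma_2,$$

$$\Psi_\rho(P,\Gamma)=\begin{cases}-\dfrac{\rho^2}{(1+\rho)^2}P,&\Gamma\le\Gamma_1,\\[2mm] \Gamma-\rho^2\big(\sqrt\Gamma+\sqrt{\nu P}\big)^2,&\Gamma_1\le\Gamma\le\Gamma_2,\\[1mm] (1-\rho^2)\Gamma-\rho^2P,&\Gamma\ge\Gamma_2.\end{cases} \tag{4}$$

This function is continuous. It increases strictly in $\Gamma$ beyond $\Gamma_1$ and vanishes at $\Gamma_2$.

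**Theorem 1** (Exact worst-case recovery)**.** *Let $\mu>0$.*

*(a) Every pair of runs (2) satisfies*

$$\Psi_\rho(P_K,\Gamma)\le\mathcal G_K\le\Gamma+\frac{\rho^2}{1-\rho^2}P_K. \tag{5}$$

*(b) Fix any admissible $K,\eta,\mu,L$, any $P>0$, and any $\Gamma_0\ge0$. There is a sequence of planar instances, with quadratic losses and polyhedral sets, along which*

$$(P_K,\Gamma,\mathcal G_K)\to\big(P,\Gamma_0,\Psi_\rho(P,\Gamma_0)\big).$$

*(c) If $K,\eta,L$ may vary while $\rho$ stays fixed, the same limit is reached with $C^\infty$ losses and the subspaces $\mathcal V=\mathbb R\times\{0\}$, $\mathcal Z=\mathbb R^2$.*

*Proof sketch.* The decrements of successive half-steps decay geometrically. We evaluate the released run's minorant at the last two protected half-steps and bound the distance to its center by a sum of alternate decrement lengths. The Cauchy–Schwarz and Chebyshev inequalities then give the tangent lines of (4). In the extremal instances, a steep released direction gives an immediate drop, after which the run follows a different quadratic. Appendices A.1–A.4 contain the full proof.

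**Corollary 2** (Three-quarter law and release threshold)**.** *For every $\mu\ge0$,*

$$R_K\ge\Big(1-\frac{\rho^2}{(1+\rho)^2}\Big)P_K\ge\frac34P_K. \tag{6}$$

*The constant $3/4$ is optimal for each fixed $K$ over convex sets. It is also the best horizon-independent constant for subspaces. If $\mu>0$, then $\mathcal G_K>0$ whenever $\Gamma>\frac{\rho^2}{1-\rho^2}P_K$. No smaller coefficient depending only on $\rho$ suffices, even for subspaces.*

### 4.4 SHARP RECOVERY FOR COUPLED QUADRATICS

Now let $f$ be quadratic, let $\mathcal V,\mathcal Z$ be subspaces, and let $0<\mu<L$. Define

$$\psi(\lambda)=1-(1-\eta\lambda)^{2K},\qquad g_\gamma(\lambda)=\frac{\lambda}{\psi(\lambda)-\gamma},\qquad m_\gamma(\lambda)=\frac{\gamma+\lambda/\ell_\gamma(\lambda)}{\psi(\lambda)},$$

where $\ell_\gamma$ is the affine function that agrees with $g_\gamma$ at $\mu$ and $L$.

**Theorem 3** (Attained bounds under arbitrary coupling)**.** *For every $K\ge1$,*

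$$\begin{aligned}\mathcal G_K&\ge\gamma\Gamma+\Big(\min_{[\mu,L]}m_\gamma-1\Big)P_K&&\text{if }0\le\gamma<\psi(\mu),\\ \mathcal G_K&\le\gamma\Gamma+\Big(\max_{[\mu,L]}m_\gamma-1\Big)P_K&&\text{if }\psi(L)<\gamma\le1.\end{aligned} \tag{7}$$

*For each choice of $K,\eta,\mu,L,\gamma$, equality holds on a planar instance with $P_K>0$. Moreover,*

$$R_K\ge\theta_*P_K,\qquad \theta_*=\min_{x>0}\frac{x}{(1+x)(1-e^{-x})}=0.7701\ldots, \tag{8}$$

*and no larger universal constant is valid.*

*Proof sketch.* The function $|g_\gamma|$ is convex, so its chord bounds it. An affine function of the Hessian commutes with compression to $\mathcal V$, which removes the coupling block. Hessians with spectrum $\{\mu,L\}$ give equality. Appendix A.5 contains the full proof.

## 5 CONSEQUENCES

### 5.1 Q1: Are the decoupled bounds a special case?

For a quadratic on subspaces, let $\mathcal V_0$ be the largest subspace of $\mathcal V$ that is invariant under the Hessian of $f|_{\mathcal Z}$. The loss splits over $\mathcal V_0$ and its orthogonal complement, and both runs agree on $\mathcal V_0$. Deleting $\mathcal V_0$ thus changes neither $\mathcal G_K$ nor $\Gamma$.

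Without coupling, $\mathcal V_0=\mathcal V$. The reduced problem then has $P_K=0$ and spectrum in $[\mu_D,L_D]$. Theorem 1 gives the left side of (1). Theorem 3 with $\gamma\downarrow\psi(L_D)$ gives the right side; if $\psi(L_D)=1$, use (5).

**Takeaway (Q1).** The bounds (1) are the case in which no protected progress is exposed to coupling.

### 5.2 Q2: What does the paired diagnostic inherit?

Inequality (6) holds at every horizon. It therefore holds with constant $3/4$ for any nonnegative weighted sum over horizons, including trapezoidal areas under the progress curves. It also covers losses without a minimizer, such as logistic loss on separable fixed features. Like (1), it concerns deterministic projected gradient descent and makes no claim about AdamW, retrieval scores, or retention.

**Takeaway (Q2).** On a smooth convex loss, release keeps at least three quarters of the area under the progress curve.

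## 6 CONCLUSION

We determined the worst-case recovery from constraint release without decoupling or a quadratic model. Release can forfeit up to 25% of the protected progress on convex losses, and up to 22.98…% for quadratics on subspaces. Two questions remain open here. The first is the exact worst case for nonquadratic losses on subspaces at a fixed horizon. The second is the exact largest recovery given $(P_K,\Gamma)$.

## A PROOFS

### A.1 ALTERNATING FORM AND HALF-STEP DECREMENTS

In Appendices A.1–A.3, assume $\mu>0$ and replace $f$ by $\eta(f-f(0))$. The claimed bounds are homogeneous, so we may take $\eta=1$, $L\le1$, and $f(0)=0$. Put

$$q=1-\mu\in(0,1),\qquad\sigma=\sqrt q,\qquad n=2K,\qquad\text{so that }\rho=q^K.$$

Let $\phi=\frac12\|\cdot\|^2-f$. Both $\phi$ and $\frac q2\|\cdot\|^2-\phi$ are convex. Hence $\nabla\phi$ is $q$-Lipschitz and the convex conjugate $\phi^*$ is $1/q$-strongly convex (Bauschke & Combettes, 2017, Theorem 18.15). Let $\iota_Q$ be zero on $Q$ and $+\infty$ elsewhere, and define

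$$F_Q(x,u)=\Big[\iota_Q(x)+\tfrac12\|x\|^2\Big]+\phi^*(\sigma u)-\sigma\langle x,u\rangle.$$

The term in $x$ alone and the term in $u$ alone are each 1-strongly convex. Thus $F_Q-S$ is convex, where

$$\begin{aligned}S(x,u)&=\tfrac12\|x\|^2+\tfrac12\|u\|^2-\sigma\langle x,u\rangle\\&=\tfrac\mu2\|x\|^2+\tfrac12\|u-\sigma x\|^2=\tfrac\mu2\|u\|^2+\tfrac12\|x-\sigma u\|^2.\end{aligned} \tag{9}$$

For $x\in Q$, the minimum of $F_Q(x,\cdot)$ is $f(x)$, attained at $u=\nabla\phi(x)/\sigma$. The minimizer of $F_Q(\cdot,u)$ is $\Pi_Q(\sigma u)$. Therefore

$$w_{2k}=\delta_k^Q,\qquad w_{2k+1}=\nabla\phi(\delta_k^Q)/\sigma$$

is the alternating minimization sequence of $F_Q$. Even indices belong to the $x$-block and odd indices to the $u$-block. The point $w_1$ is the same in both runs.

For $c,c'$ in opposite blocks, write $F_Q[c,c']$ for $F_Q$ with each argument placed in its own block. Put $E_j=F_Q[w_j,w_{j+1}]$, so that $E_{2k}=f(\delta_k^Q)$.

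Let $c$ lie in the block of $w_j$, with $F_Q[c,c']$ finite. By optimality, $\sigma w_j$ is a subgradient at $w_{j+1}$ of the 1-strongly convex term of the other block. With $v=c'-w_{j+1}$, this gives

$$F_Q[c,c']-F_Q[c,w_{j+1}]\ge\tfrac12\|v\|^2-\sigma\langle c-w_j,v\rangle\ge-\tfrac q2\|c-w_j\|^2. \tag{10}$$

**Lemma 4** (Geometric decrements)**.** *For $j\ge1$, we can write $E_{j-1}-E_j=\frac12s_j^2$ with*

$$\|w_{j+1}-w_{j-1}\|\le s_j,\qquad s_{j+1}^2\le qs_j^2.$$

*Consequently, $f(\delta_K^Q)-f_Q^*\le\rho^2\big(f(0)-f_Q^*\big)$.*

*Proof.* The first inequality of (10), with $(c,c')=(w_j,w_{j-1})$, gives the first bound. Applying (10) at index $j-1$ with $(c,c')=(w_{j+1},w_{j+2})$ gives

$$s_{j+1}^2\le q\|w_{j+1}-w_{j-1}\|^2\le qs_j^2.$$

The map $\Pi_Q\circ\nabla\phi$ is a contraction whose fixed point minimizes $f$ on $Q$, so $E_j\to f_Q^*$. Hence

$$E_n-f_Q^*=\tfrac12\sum_{j\ge1}s_{j+n}^2\le q^n(E_0-f_Q^*).\qquad\square$$

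### A.2 A QUADRATIC MINORANT FROM THE RELEASED RUN

**Lemma 5** (Comparison from any half-step)**.** *Let $\lambda_i=\mu q^i/(1-q^i)$. For $i\ge1$, $j\ge0$, every $c$ in the block of $w_j$, and every $c'$ in the other block,*

$$E_{j+i}\le F_Q[c,c']+\tfrac{\lambda_i}2\|c-w_j\|^2.$$

*Proof.* Assume $F_Q[c,c']$ is finite, and use induction on $i$. For $i=1$, we have $\lambda_1=q$ and $E_{j+1}\le F_Q[c,w_{j+1}]$, so (10) proves the claim.

For $i\ge2$, put $\theta=\lambda_i/q$. Then

$$1-\theta=\frac{1-q^{i-1}}{1-q^i}\in(0,1),\qquad\lambda_{i-1}=\frac\theta{1-\theta}.$$

Let $v=c'-w_{j+1}$ and $c''=c'-\theta v$, so that $c''-w_{j+1}=(1-\theta)v$. Apply the induction hypothesis at index $j+1$, then strong convexity in the block of $c'$, and then (10):

$$\begin{aligned}E_{j+i}&\le F_Q[c,c'']+\tfrac12\theta(1-\theta)\|v\|^2\\&\le(1-\theta)F_Q[c,c']+\theta F_Q[c,w_{j+1}]\\&\le F_Q[c,c']+\tfrac{\theta q}2\|c-w_j\|^2.\qquad\square\end{aligned}$$

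**Lemma 6** (Released minorant)**.** *There are $X,U\in\mathbb R^d$ and $D\in\mathbb R$ such that*

$$F_{\mathcal Z}(x,u)\ge S(x-X,u-U)-D\quad\text{for all }x,u, \tag{11}$$

$$R_K\ge D-\frac{\mu\rho^2}{2q}\|U-w_1\|^2. \tag{12}$$

*Proof.* Put $\lambda=\lambda_{n-1}$. The function $F_{\mathcal Z}(x,u)+\frac\lambda2\|u-w_1\|^2$ is proper, closed, and strongly convex. Let $(\hat x,\hat u)$ minimize it, and put $v=\hat u-w_1$. Optimality and convexity of $F_{\mathcal Z}-S$ give

$$F_{\mathcal Z}(x,u)\ge F_{\mathcal Z}(\hat x,\hat u)-\lambda\langle v,u-\hat u\rangle+S(x-\hat x,u-\hat u).$$

Completing the square with the last form in (9) yields (11), with

$$X=\hat x+\frac{\sigma\lambda}\mu v,\qquad U=\hat u+\frac\lambda\mu v,\qquad D=\frac{\lambda^2}{2\mu}\|v\|^2-F_{\mathcal Z}(\hat x,\hat u).$$

Since $U-w_1=(1+\lambda/\mu)v$, Lemma 5 with $j=1$ and $i=n-1$ gives

$$-R_K\le-D+\frac\lambda2\Big(1+\frac\lambda\mu\Big)\|v\|^2=-D+\frac{\lambda}{2(1+\lambda/\mu)}\|U-w_1\|^2.$$

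Finally, $\lambda/(1+\lambda/\mu)=\mu q^{n-1}=\mu\rho^2/q$. $\square$

### A.3 PROOF OF THE RECOVERY BOUND

*Complete proof of Theorem 1(a).* Write $P=P_K$, and note that $-f_{\mathcal Z}^*\ge P+\Gamma$.

Lemma 4 for the protected run rearranges to $f(\delta_K^{\mathcal V})-f_{\mathcal V}^*\le\rho^2P/(1-\rho^2)$. Since $f(\delta_K^{\mathcal Z})\ge f_{\mathcal Z}^*$, the upper bound follows. Lemma 4 for the released run gives $R_K\ge(1-\rho^2)(P+\Gamma)$. This is the third case of (4), and it also covers $P=0$.

For the remaining cases, let $P>0$, and let $w_j,s_j$ refer to the protected run. Then $2P=\sum_{j=1}^ns_j^2$. Take $X,U,D$ from Lemma 6 and put $e=D-P$. Since $S\ge0$, (11) gives $D\ge-f_{\mathcal Z}^*$. Together with (12), this shows

$$e\ge\Gamma,\qquad\mathcal G_K\ge e-\frac{\mu\rho^2}{2q}\|U-w_1\|^2. \tag{13}$$

**Locating the center.** Because $w_n\in\mathcal V\subseteq\mathcal Z$,

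$$F_{\mathcal Z}(w_n,w_{n+1})=-P,\qquad F_{\mathcal Z}(w_n,w_{n-1})=-P+\tfrac12s_n^2.$$

Put $\xi=w_n-X$. Evaluating (11) at these two pairs and using (9) gives, respectively,

$$r:=2e-\mu\|\xi\|^2\ge0,\qquad\|w_{n-1}-U-\sigma\xi\|^2\le s_n^2+r.$$

Lemma 4 gives $\|w_{n-1}-w_1\|\le\sum_{k=1}^{K-1}s_{2k}$. Therefore

$$\|U-w_1\|\le\sum_{k=1}^{K-1}s_{2k}+\sqrt{s_n^2+r}+\sigma\|\xi\|.$$

Fix $0<t\le\rho/(1-\rho)$. Apply Cauchy–Schwarz to these $K+1$ terms with weights $1,q,\dots,q^{K-1}$ and $t(1-\rho)/\mu$:

$$\|U-w_1\|^2\le\frac{(1+t)(1-\rho)}\mu\left[\sum_{k=1}^K\frac{s_{2k}^2}{q^{k-1}}+\frac{qr}\rho+\frac{q\mu\|\xi\|^2}{t(1-\rho)}\right]. \tag{14}$$

Since $t(1-\rho)\le\rho$ and $r\ge0$, the last two terms in brackets sum to at most $2qe/[t(1-\rho)]$.

**Bounding the decrements.** By Lemma 4, $s_{2k}^2/q^{2(k-1)}$ is nonincreasing in $k$, whereas $q^{-(k-1)}$ is increasing. Chebyshev's sum inequality with weights $q^{2(k-1)}$ gives

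$$\sum_{k=1}^K\frac{s_{2k}^2}{q^{k-1}}\le\frac{\sum_{k=1}^Kq^{k-1}}{\sum_{k=1}^Kq^{2(k-1)}}\sum_{k=1}^Ks_{2k}^2=\frac{1+q}{1+\rho}\sum_{k=1}^Ks_{2k}^2\le\frac{2qP}{1+\rho}.$$

The last step uses $(1+q)s_{2k}^2\le q(s_{2k-1}^2+s_{2k}^2)$. Thus (14) becomes

$$\frac\mu{2q}\|U-w_1\|^2\le(1+t)\Big(\nu P+\frac et\Big).$$

**Choosing the tangent.** Substitution in (13) gives

$$\mathcal G_K\ge\Big(1-\rho^2-\frac{\rho^2}t\Big)e-\rho^2(1+t)\nu P.$$

For $\rho^2/(1-\rho^2)\le t\le\rho/(1-\rho)$, the coefficient of $e$ is nonnegative, so we may replace $e$ by $\Gamma$. The left endpoint gives the first case of (4). If $\Gamma_1\le\Gamma\le\Gamma_2$, then $t=\sqrt{\Gamma/(\nu P)}$ lies in this interval and gives the second case. $\square$

### A.4 EXTREMAL INSTANCES

*Complete proof of Theorem 1(b) and (c).* Rescaling the variable, with the matching change of step size, preserves loss values and $\eta\mu$. We may therefore take $\mu=2$ and $2\eta=1-q$, where $q^K=\rho$. Given $P$ and $\Gamma_0$, set

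$$a=\sqrt{\frac P{1-\rho^2}},\qquad\bar x=(1-\rho)a=\sqrt{\nu P},\qquad D=P+\max\{\Gamma_0,\Gamma_1\},$$

$$c=\min\{\bar x+\sqrt{D-P},\sqrt D\},\qquad z=c-\sqrt{D-P-\Gamma_0}.$$

The first entry attains the minimum defining $c$ exactly when $D-P\le\Gamma_2$. In each case of (4), substitution then gives

$$\bar x\le z\le c,\qquad D-\rho^2c^2=P+\Psi_\rho(P,\Gamma_0).$$

Define the convex functions

$$A(x)=-2a\min\{x,\bar x\},\qquad B(x)=c^2-D-2c\min\{x,z\}.$$

The function $x^2+A(x)$ has minimum $-P$ at $\bar x$. The function $x^2+B(x)$ has minimum $-P-\Gamma_0$ at $z$, and it is everywhere at least $(x-c)^2-D$.

Also, $B\le A$ on $[0,\infty)$. At $0$ this says $c^2\le D$, and at $\bar x$ it says $(c-\bar x)^2\le D-P$. Both functions are affine between these points. Beyond $\bar x$, $A$ is constant and $B$ is nonincreasing.

**A common estimate.** Let $N\to\infty$, and put $\chi(x,y)=x-2(a-c)y/N$. Both constructions below have the following properties:

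1. $f(0)=O(1/N)$, and $f(x,y)\ge x^2+y^2+B(x)$ on $\mathcal Z$.
2. The released run obeys $\delta_{k+1}=q\delta_k-\eta v_k$ with $\chi(v_k)\ge-2c$.

Write $\delta_K=(x_K,y_K)$. Property 2 gives $\chi(\delta_K)\le(1-\rho)c$. Property 1 and descent give $y_K=O(1)$. Hence $x_K\le(1-\rho)c+O(1/N)$, and so

$$f(\delta_K)\ge(x_K-c)^2-D\ge\rho^2c^2-D-O(1/N).$$

It follows that $\limsup R_K\le P+\Psi_\rho(P,\Gamma_0)$. If also $P_K\to P$ and $\Gamma\to\Gamma_0$, then part (a) and continuity of $\Psi_\rho$ give the claimed limit.

**Polyhedral sets.** For (b), take

$$f=x^2+y^2-2ax-Ny,\qquad\mathcal V=[0,\bar x]\times\{0\},\qquad\mathcal Z=\{(x,y):B(x)+2ax+Ny\le0\}.$$

The Hessian is $\mu I$, so every $L\ge\mu$ is a valid smoothness constant. The inequality $B\le A$ gives $\mathcal V\subseteq\mathcal Z$. The protected iterates are $(a(1-q^k),0)$, so $P_K=P=-f_{\mathcal V}^*$.

Property 1 holds, with equality on the boundary of $\mathcal Z$. The boundary point with $x=z$ has $y=O(1/N)$, so $\Gamma\to\Gamma_0$.

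The set $\mathcal Z$ is the intersection of two half-planes with outer normals $(2a-2c,N)$ and $(2a,N)$. Their $\chi$-values are $0$ and $2c$. Each $v_k$ equals $(-2a,-N)$ plus a nonnegative combination of these normals. Since $\chi(-2a,-N)=-2c$, Property 2 holds.

**Subspaces.** For (c), let $\Lambda(x,y)=\max\{A(x)-Ny,B(x)\}$. This is the maximum of four affine functions $l_1,\dots,l_4$, with gradients

$$(-2a,-N),\qquad(0,-N),\qquad(-2c,0),\qquad(0,0).$$

Each gradient has $\chi$-value at least $-2c$. Put

$$\Lambda_N=\frac1N\log\sum_{i=1}^4e^{Nl_i},\qquad f=x^2+y^2+\Lambda_N.$$

Then $\Lambda\le\Lambda_N\le\Lambda+2/N$, and $\nabla\Lambda_N$ is a convex combination of the four gradients. Properties 1 and 2 follow. The loss is $C^\infty$ and 2-strongly convex, and its gradient has a finite Lipschitz constant $L_N$. Choose $K\ge N$ so large that $\eta=(1-\rho^{1/K})/2\le1/L_N$.

We have $\Lambda(x,0)\ge A(x)$, with equality for $x\ge0$, so $f_{\mathcal V}^*\to-P$. Property 1 and evaluation at $(z,(A(z)-B(z))/N)$ give $f_{\mathcal Z}^*\to-P-\Gamma_0$. Thus $\Gamma\to\Gamma_0$.

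It remains to follow the protected iterates $(x_k,0)$. Put $\epsilon=N^{-1/2}$, with $N$ large enough that $\epsilon<\bar x$. For $0\le x\le\bar x-\epsilon$, convexity gives

$$\partial_x\Lambda_N(x,0)\le\frac{\Lambda_N(\bar x,0)-\Lambda_N(x,0)}{\bar x-x}\le-2(a-\epsilon).$$

Until they reach $\bar x-\epsilon$, the iterates therefore stay nonnegative and satisfy $x_{k+1}\ge qx_k+(1-q)(a-\epsilon)$. Since $(1-\rho)(a-\epsilon)\ge\bar x-\epsilon$, there is a first index $k\le K$ with $x_k\ge\bar x-\epsilon$.

That iterate is at most $\bar x+(1-q)\max\{a,c\}$. As $q\to1$, it tends to $\bar x$, and its loss tends to $-P$. Descent and $f_{\mathcal V}^*\to-P$ now give $P_K\to P$. $\square$

*Proof of Corollary 2.* For $\mu>0$, inequality (6) follows from $\Psi_\rho(P,\Gamma)\ge\Psi_\rho(P,0)$. For $\mu=0$, apply this case to

$$(1-\epsilon)f+\frac\epsilon{2\eta}\|\cdot\|^2,$$

which is strongly convex with a $1/\eta$-Lipschitz gradient. The first $K$ iterates depend continuously on $\epsilon$, so we may let $\epsilon\downarrow0$.

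Parts (b) and (c) of Theorem 1, with $\Gamma_0=0$ and $\rho\uparrow1$, show that $3/4$ is optimal. The threshold statements follow from Theorem 1 because $\Psi_\rho$ is positive above $\Gamma_2$ and negative below it. $\square$

### A.5 CHORD BOUNDS FOR QUADRATIC LOSSES

**Lemma 7** (Convexity of the reciprocal filter)**.** *On $[\mu,L]$, the function $g_\gamma$ is positive and convex if $0\le\gamma<\psi(\mu)$. It is negative and concave if $\psi(L)<\gamma\le1$. Also, $g_0$ extends to a continuous convex function on $[0,1/\eta]$.*

*Proof.* Let $n=2K$. In the first case, put $\tau=(1-\gamma)^{1/n}\in(0,1]$ and $s=(1-\eta\lambda)/\tau\in[0,1)$. Then

$$\eta\tau^ng_\gamma=\frac{1-\tau}{1-s^n}+\tau\,\frac{1-s}{1-s^n}.$$

The first term has a power series with nonnegative coefficients, so it is convex. For the second,

$$\Big(\frac{1-s}{1-s^n}\Big)''=\frac{ns^{n-2}\,T(s)}{(1-s^n)^3},\qquad T(s)=(n-1)(1-s^{n+1})-(n+1)(s-s^n).$$

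Here $T(1)=0$, and $T'(s)=-(n+1)[1+(n-1)s^n-ns^{n-1}]\le0$ by the arithmetic–geometric mean inequality. So $T\ge0$ on $[0,1]$. For $\gamma=0$, this argument covers all of $(0,1/\eta]$, and $g_0(0^+)=1/(n\eta)$.

In the second case, $(1-\eta\lambda)^n>1-\gamma\ge0$, and

$$-g_\gamma(\lambda)=\sum_{i\ge0}(1-\gamma)^i\,\lambda\,(1-\eta\lambda)^{-n(i+1)}.$$

Each term has a power series in $\lambda$ with nonnegative coefficients, so the sum is convex. $\square$

*Complete proof of Theorem 3.* Choose orthonormal coordinates on $\mathcal Z$ whose first block spans $\mathcal V$, and write $f(\delta)=f(0)-h^\top\delta+\frac12\delta^\top M\delta$. Let $A$ and $a$ be the first blocks of $M$ and $h$. Both matrices have spectrum in $[\mu,L]$. Diagonalizing the linear recursions (2) gives

$$2P_K=a^\top A^{-1}\psi(A)a,\qquad2R_K=h^\top M^{-1}\psi(M)h,\qquad2\Gamma=h^\top M^{-1}h-a^\top A^{-1}a.$$

Hence

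$$2(R_K-\gamma\Gamma)=h^\top g_\gamma(M)^{-1}h+\gamma a^\top A^{-1}a.$$

Let $\varsigma\in\{1,-1\}$ be the sign of $g_\gamma$. Lemma 7 gives $0<\varsigma g_\gamma\le\varsigma\ell_\gamma$ on $[\mu,L]$. Therefore

$$\varsigma h^\top g_\gamma(M)^{-1}h\ge\varsigma h^\top\ell_\gamma(M)^{-1}h=\max_v\big[2h^\top v-\varsigma v^\top\ell_\gamma(M)v\big]\ge\varsigma a^\top\ell_\gamma(A)^{-1}a. \tag{15}$$

The last step restricts $v$ to $\mathcal V$. It uses that $\ell_\gamma$ is affine, so the first block of $\ell_\gamma(M)$ is $\ell_\gamma(A)$. Consequently,

$$2\varsigma(R_K-\gamma\Gamma)\ge\varsigma\,a^\top m_\gamma(A)A^{-1}\psi(A)a.$$

Expanding in eigenvectors of $A$ proves (7).

For equality, let $\lambda_*$ attain the relevant extremum of $m_\gamma$. Rotate $\operatorname{diag}(\mu,L)$ to a matrix $M$ with $M_{11}=\lambda_*$. Take $\mathcal V=\mathbb Re_1$ and $h=\ell_\gamma(M)e_1$. Then $g_\gamma(M)=\ell_\gamma(M)$ and $a=\ell_\gamma(\lambda_*)\ne0$. Every expression in (15) equals $\varsigma\ell_\gamma(\lambda_*)$, so (7) holds with equality and $P_K>0$.

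For (8), take $\gamma=0$, so that $m_0=g_0/\ell_0$. By convexity, $\ell_0$ is bounded on $[\mu,L]$ by the chord of $g_0$ over $[0,1/\eta]$. That chord is $\lambda+t/(n\eta)$, where $t=1-\eta\lambda$. For $0<t<1$, put $x=-n\log t$. The inequality $-\log t\le(1-t)/t$ gives

$$\frac1{m_0(\lambda)}\le(1-t^n)\Big(1+\frac t{n(1-t)}\Big)\le(1-e^{-x})\Big(1+\frac1x\Big)\le\frac1{\theta_*}.$$

If $t=0$, then $\lambda=L$ and $m_0(\lambda)=1$. This proves (8).

Finally, take $\eta=L=1$ and $\lambda=x/n$ for a fixed $x>0$. Letting $\mu\downarrow0$ and then $K\to\infty$ gives

$$m_0(\lambda)\to\frac{x}{(1+x)(1-e^{-x})}.$$

Since (7) is attained, $\theta_*$ cannot be increased. $\square$
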